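\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Noise-adaptive Minimax Policy for Heavy-tailed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the stochastic Multi-Armed Bandit (MAB) problem when the only prior information is a bound $u^{1+\epsilon}$ on the upper central moment of order $1+\epsilon$ of the best arm, for some $\epsilon>0$. All other tails are unknown and need only be integrable. We design a translation-invariant policy called Staircase MOSS. Apart from a short initialization, its regret is at most an absolute constant times
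$V_T+(1+\epsilon)uK^{\frac{\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}$,
where $V_T$ measures the expected fluctuation of the cumulative rewards of the actual arms. The policy does not know $V_T$ and loses no logarithmic factor in adapting to it. Lower bounds show that neither term can be improved in order.
\end{abstract}

\section{Introduction}\label{sec:introduction}

An agent that learns by trial must decide how much evidence it needs before it gives up on an action. The answer depends on the noise in the rewards, which is rarely known and may differ greatly between actions. The stochastic MAB problem~\cite{robbins1952,lattimore2020} isolates this question. The agent pulls one of $K$ arms in each of $T$ rounds, and its \emph{regret} is the expected reward lost relative to the best arm.

Lai and Robbins~\cite{lai1985} determined the growth of the regret on a fixed parametric instance. For bounded rewards, Audibert and Bubeck~\cite{moss} showed that the policy MOSS attains the optimal worst-case order $\sqrt{KT}$. The policy UCB-V~\cite{ucbv} adapts to unknown variances, with a logarithmic factor in its bound.

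Bubeck et al.~\cite{bubeck2013} treated rewards whose moments of order $1+\epsilon\le2$ are at most $u^{1+\epsilon}$. They proved a worst-case lower bound of order $uK^{\frac{\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}$ and matched it up to a logarithmic factor. Wei and Srivastava~\cite{wei2020} removed this factor with Robust MOSS. Their policy needs one known bound on the raw moments of all arms, so its guarantee is governed by the noisiest arm and by the position of the origin. They left translation invariance as an open problem.

The same rate was later obtained by Lee and Lim~\cite{leelim} and by Huang et al.~\cite{huang2022}, again in terms of a common raw-moment bound. The bound in~\cite{huang2022} has an absolute constant, covers adversarial rewards, and is stated under a sign condition on the best arm. Agrawal et al.~\cite{agrawal2021} attained the exact asymptotic regret on each fixed instance. Without further assumptions, not knowing the moment bound has an unavoidable cost~\cite{genalti2024,genalti2026}. The closest work to ours is that of Do and Nguyen~\cite{do2026}. They impose a one-sided ``visibility'' condition on the best arm alone, and their translation-invariant policy adapts to the moments of each other arm. Visibility neither implies nor follows from a moment bound. Their policy has logarithmic distribution-dependent regret, but its worst-case bound has an extra factor $(\ln T)^{\frac{\epsilon}{1+\epsilon}}$.

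In this paper, we strengthen the main theorem of~\cite{wei2020} in three ways.
\begin{itemize}
\item The moment bound is required only for the upper tail of the best arm, centered at its mean. The policy is translation invariant, and every $\epsilon>0$ is allowed.
\item All other noise enters through an unknown quantity $V_T$ that is defined for arbitrary integrable rewards. Its coefficient is an absolute constant.
\item The bound is sharp locally. Near any given noise distributions whose upper tails obey the moment bound, even a policy that knows these distributions suffers regret of order $V_T$. The other term is also necessary, including its factor $1+\epsilon$.
\end{itemize}
We know of no earlier policy that adapts to arbitrary heavy-tailed noise without a logarithmic loss. Unlike~\cite{wei2020}, we do not obtain logarithmic distribution-dependent regret. We prove that, for small $\epsilon$, no policy with our guarantee can have it.

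The main tool is a sequential test based on the running maximum of the cumulative reward. It adapts to the noise without estimating it and without a union bound over noise scales. Several other ingredients are borrowed. Lowering the confidence level at fine resolutions comes from~\cite{moss}, saturation from~\cite{wei2020}, and tests of power one from sequential analysis~\cite{robbins1970}. Comparing an optimistic index with the collected reward resembles regret balancing~\cite{balancing}. An initial median is also used in~\cite{do2026}.

Section~\ref{sec:background} sets up the problem and proves the lower bounds. Section~\ref{sec:algo} defines the policy and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusions} concludes.

\section{Background \& Problem Description}\label{sec:background}

\subsection{Stochastic MAB Problem}

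There are $K\ge2$ arms. Arm $k$ produces i.i.d.\ rewards with distribution $f_k$ and mean $\mu_k$, independently of the other arms. In round $t$ the agent pulls an arm $\varphi_t$ and receives a reward $X_t$. With $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$, the regret is
\[
R_T=\E\sum_{t=1}^T(\mu^*-X_t)=\E\sum_{t=1}^T\Delta_{\varphi_t}.
\]
We write $Z_k$ for a reward of arm $k$ minus $\mu_k$. We also use $x_+=\max(x,0)$, $x_-=(-x)_+$ and $\sat(x,c)=\max(-c,\min(x,c))$.

\subsection{Problem Description: Heavy Tails with Unknown Noise}

\begin{assumption}\label{ass1}
Every arm has a finite mean. Some optimal arm, denoted by $*$, satisfies $\E[(Z_*)_+^{1+\epsilon}]\le u^{1+\epsilon}$, where $u>0$ and $\epsilon>0$.
\end{assumption}

\begin{assumption}\label{ass2}
The agent is given $T$, $K$, $u$ and $\epsilon$.
\end{assumption}

Throughout, $p=1+\epsilon$. Let $Z_{k,1},Z_{k,2},\dots$ be independent copies of $Z_k$. The \emph{noise level} of an instance is
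\[
V_T=\max_{n_1+\dots+n_K\le T}\ \sum_{k=1}^Ka_k(n_k),
\qquad a_k(n)=\E\Big|\sum_{j=1}^nZ_{k,j}\Big|,
\]
where the $n_k$ are nonnegative integers. It does not depend on the means.

We work with an equivalent quantity. For $b>0$ let
\[
\gamma_b(z)=\sat(z/b,1),\qquad
h_k(b)=\E[Z_k\gamma_b(Z_k)]=\E\min\big(|Z_k|,Z_k^2/b\big).
\]
The function $h_k$ is continuous and nonincreasing, and it tends to $0$ at infinity. Moreover,
\begin{equation}\label{eq:h}
h_k(b/c)\le c\,h_k(b)\quad(c\ge1),\qquad \E[\gamma_b(Z_k)^2]\le h_k(b)/b.
\end{equation}
Call $\theta>0$ \emph{admissible} if there are $b_1,\dots,b_K>0$ with
\begin{equation}\label{eq:adm}
h_k(b_k)\le\theta\ \text{ for all }k,\qquad \sum_kb_k\le T\theta.
\end{equation}
Let $\theta_T$ be the infimum of the admissible numbers. The single-arm estimates in the next proof are a version of those of Klass~\cite{klass1980}.

\begin{lemma}[Noise level]\label{lem:noise}
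We have $V_T\le3T\theta_T$. If $T\ge2K$, then also $V_T\ge T\theta_T/8$.
\end{lemma}

\begin{proof}
Split each summand according to whether its absolute value exceeds $b$, and center both parts. This gives
\[
a_k(n)\le\sqrt{n\,\E[Z_k^2;|Z_k|\le b]}+2n\,\E[|Z_k|;|Z_k|>b]\le b+2nh_k(b).
\]
Summing with $b=b_k$ from~\eqref{eq:adm} proves the first claim.

Next suppose that $n\ge1$ and $nh_k(b)\le b$. Put
\[
U=\sum_{j=2}^n\big(\gamma_b(Z_{k,j})-\E\gamma_b(Z_k)\big),\qquad F=\sat\big(U+\gamma_b(Z_{k,1}),3\big).
\]
By~\eqref{eq:h}, $\E U^2\le1$, so $\Prob(|U|\le2)\ge3/4$. The variable $F$ is symmetric in the $n$ samples, and $U$ is independent of $Z_{k,1}$. Hence
\[
3a_k(n)\ge\E\Big[F\sum_{j=1}^nZ_{k,j}\Big]=n\,\E\big[Z_{k,1}\big(F-\sat(U,3)\big)\big].
\]
The last integrand is nonnegative, and it equals $Z_{k,1}\gamma_b(Z_{k,1})$ when $|U|\le2$. Thus $a_k(n)\ge nh_k(b)/4$.

Now let $0<\theta<\theta_T$ and $b_k=\inf\{b>0:h_k(b)\le\theta\}$. Since $\theta$ is not admissible and $h_k$ is continuous,
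\begin{equation}\label{eq:inadm}
\sum_kb_k\ge T\theta,\qquad h_k(b_k)=\theta\ \text{ whenever }b_k>0.
\end{equation}
As $\sum_k\lfloor b_k/\theta\rfloor\ge T-K\ge T/2$, there are nonnegative integers $n_k\le b_k/\theta$ with $T/2\le\sum_kn_k\le T$. The previous paragraph gives $a_k(n_k)\ge n_k\theta/4$, so $V_T\ge T\theta/8$. Let $\theta\uparrow\theta_T$.
\end{proof}

\subsection{Robust MOSS and Its Worst-Case Regret}

Wei and Srivastava~\cite{wei2020} assume that $\epsilon\le1$ and that the reward $X$ of every arm satisfies $\E|X|^p\le u^p$. Their main theorem states that Robust MOSS has
\begin{equation}\label{eq:ws}
R_T\le C_\epsilon\,uK^{\epsilon/p}T^{1/p}+2uK,
\end{equation}
where $C_\epsilon$ depends on $\epsilon$ and on two tuning parameters. Their hypothesis implies Assumption~\ref{ass1} with $2u$ in place of $u$. It also implies $\Delta_k\le2u$.

\subsection{Lower Bounds for Noise-adaptive Regret}

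For an instance $f=(f_1,\dots,f_K)$, let $\mathcal U(f)$ be the set of instances $f'$ with two properties. Each $f'_k$ is a translate of a distribution having density at most $2$ with respect to $f_k$, and all gaps of $f'$ are at most $u$. Similar neighborhoods are used to define instance optimality in estimation~\cite{dang2023,feldman2024}.

\begin{theorem}\label{thm:lower}
\textup{(i)} Let $T\ge2K$, and let $f$ satisfy $\E[(Z_k)_+^p]\le(u/2)^p$ for every $k$. Then every $f'\in\mathcal U(f)$ satisfies Assumption~\ref{ass1} and $V_T(f')\le2V_T(f)$. Every policy, even one that knows $f$, satisfies
\[
\sup_{f'\in\mathcal U(f)}R_T(f')\ge V_T(f)/96.
\]
\textup{(ii)} Let $A\ge1$ and $T\ge128A^2e^pK$. Suppose that a policy has $R_T\le AV_T+\Lambda$ on all instances that satisfy Assumption~\ref{ass1} and have gaps at most $u$. Then
\[
\Lambda\ge\frac{p\,uK^{\epsilon/p}T^{1/p}}{5600A^2}.
\]
\end{theorem}

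\begin{proof}
In this proof $n_k$ is the number of pulls of arm $k$, and the subscript $0$ refers to a base instance.

(i) Let $Z'$ have density at most $2$ with respect to the law of $Z_k$. That law is then an equal mixture of the law of $Z'$ and another law. Let $Z_k$ equal $Z'$ with probability $1/2$ and an independent draw from the other law otherwise. In this coupling $\E[Z_k\mid Z']=(Z'-\E Z')/2$. The first two claims follow from Jensen's inequality.

We may assume $\theta_T>0$. Take $0<\theta<\theta_T$ and $b_k$ as in~\eqref{eq:inadm}. Some $b_k$ is positive, and for it $\theta\le\E|Z_k|=2\E(Z_k)_+\le u$. Label the arms so that $b_1$ is smallest. Then $\sum_{k\ge2}b_k\ge T\theta/2$. In the base instance, arm $1$ pays $Z_1+\theta/8$ and each other arm $k$ pays $Z_k$. If $\sum_{k\ge2}\E_0n_k\ge T/4$, the regret is at least $T\theta/32$.

Otherwise $\E_0n_1>3T/4$, and some $k\ge2$ has $\E_0n_k<b_k/(2\theta)$. Reweight this arm by the density
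\[
1+\tfrac14\big(\gamma_{b_k}(z)-\E\gamma_{b_k}(Z_k)\big)\in[\tfrac12,\tfrac32].
\]
Its mean becomes $h_k(b_k)/4=\theta/4$. We have $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. By~\eqref{eq:h}, the KL divergence from the old law to the new one is therefore at most $\theta/(16b_k)$. The chain rule~\cite[Lemma 15.1]{lattimore2020} bounds the divergence between the two laws of the history by $1/32$. By Pinsker's inequality their total variation distance is at most $1/8$. So in the new instance arm $1$, whose gap is $\theta/8$, is pulled at least $5T/8$ times in expectation. The regret is again at least $T\theta/32$. Both instances lie in $\mathcal U(f)$. Let $\theta\uparrow\theta_T$ and apply Lemma~\ref{lem:noise}.

(ii) Put $\rho=64A^2e^pK/T\le1/2$, $M=u\rho^{-1/p}$ and $\Delta=M\rho/2\le u/2$. Suppose that $\Lambda\le pMK/32$. In the base instance, arm $1$ always pays $\Delta$ and the others always pay $0$. Here $V_T=0$, so some $k\ge2$ has
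\[
\E_0n_k\le\frac{2\Lambda}{K\Delta}\le\frac p{8\rho}.
\]
The event $\{n_k\le p/(4\rho)\}$ thus has probability at least $1/2$, and on it $n_k\le T/2$.

Change arm $k$ so that it pays $M$ with probability $\rho$ and $0$ otherwise. Assumption~\ref{ass1} holds and the gaps are at most $u$. The event now has probability at least $\frac12(1-\rho)^{p/(4\rho)}\ge\frac12e^{-p/2}$. Hence
\[
R_T\ge\tfrac14\Delta Te^{-p/2}=8A^2e^{p/2}MK.
\]
On the other hand, $V_T\le M\sqrt{T\rho}=8Ae^{p/2}M\sqrt K$. Since $K\ge2$ and $p\le2e^{p/2}$, this gives $AV_T+\Lambda\le6A^2e^{p/2}MK$, a contradiction. So $\Lambda>pMK/32$, and $M\ge u(T/K)^{1/p}/(64eA^2)$ finishes the proof.
\end{proof}

\section{A Noise-adaptive Minimax Policy}\label{sec:algo}

Assumption~\ref{ass1} does not tell the agent how accurate an estimate of a mean is. We therefore keep an optimistic index for each arm and lower it in steps, each certified by a sequential test. A noisy arm takes longer to pass its tests.

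\subsection{Staircase MOSS}

Set
\[
N=T/K,\qquad \delta_0=uN^{-\epsilon/p},\qquad L=4uN^{1/(2p)},\qquad s=\lceil2\epsilon\rceil.
\]
Note that $T\delta_0=uK^{\epsilon/p}T^{1/p}$ and $N\delta_0=uN^{1/p}=(u^p/\delta_0)^{1/\epsilon}$.

\medskip\noindent\textbf{Initialization.}
Pull each arm $2s+1$ times. Let $\hat m_k$ be the median of these rewards of arm $k$, and give the arm the index $g_k=\hat m_k+L$. From now on, rounds $t=1,2,\dots$ are counted from the end of the initialization. The policy is cut off when the horizon is reached.

\medskip\noindent\textbf{Selection.}
In round $t$, pull an arm with the largest index, breaking ties by label. Let $G_t$ be its index before the pull.

\medskip\noindent\textbf{Tolerance.}
Put $Q_0=0$ and
\[
Q_t=\sum_{j=1}^t(G_t-X_j).
\]
The \emph{tolerance} $\delta_t$ of round $t$ is the smallest $\delta\in\{\delta_0,2\delta_0,4\delta_0,\dots\}$ with $\max_{0\le j<t}Q_j\le24T\delta$. A \emph{phase} is a maximal interval of rounds with the same tolerance. Thus the policy asks for less accuracy once the collected reward has fallen far behind the index.

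\medskip\noindent\textbf{Tests.}
In a phase with tolerance $\delta$, let $w_i=2^i\delta$ for $i\ge0$. Each arm has one open test of each level $i$. A level-$i$ test opened when the index of the arm is $g$ has \emph{target} $g-w_i$. It runs consecutive \emph{trials} with parameters $(m,w)=(g-3w_i,w_i)$ on the subsequent rewards of the arm. A trial is a stopping rule, defined in the next subsection, and each trial begins with the first reward after the previous one stops. The test \emph{succeeds} when $i+1$ trials have stopped.

\medskip\noindent\textbf{Index update.}
Each reward is passed to all open tests of the pulled arm. If some of them succeed, the index becomes the smallest of their targets. Every test of the arm whose target is at least the new index is then closed, and a new test of the same level is opened. At the start of each phase, all tests are discarded and opened afresh, and the indices are kept.

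\medskip
The indices never increase, so neither does $G_t$. Within a phase the following property holds.
\begin{itemize}
\item[(P)] While a level-$i$ test opened at index $g$ remains open, the index lies in $(g-w_i,g]$. The next level-$i$ test of that arm is opened at an index at most $g-w_i$.
\end{itemize}

\subsection{Saturated Running-Maximum Trial}

Define the saturation point
\[
B(w)=2w+(u^p/w)^{1/\epsilon}.
\]
A trial with parameters $(m,w)$ reads rewards $Y_1,Y_2,\dots$ of one arm. It forms the walk $S_n=\sum_{j\le n}\min\big(Y_j-m,B(w)\big)$, with $S_0=0$, and stops at
\[
\tau=\inf\Big\{n\ge1:\ nw>8\Big(B(w)+\max_{0\le j\le n}S_j\Big)\Big\}.
\]
In words, the trial continues as long as the running maximum keeps up with a line of slope $w/8$.

If $w_i$ exceeds the initial index of an arm minus its smallest reward so far, all increments at level $i$ are at least $2w_i$, and no trial of that level has stopped. So only finitely many levels need to be computed in any round. Adding a constant to all rewards shifts all indices by that constant and leaves $S_n$ and $Q_t$ unchanged. The policy is therefore translation invariant.

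\begin{lemma}[Properties of a trial]\label{lem:trial}
\textup{(i)} On arm $*$, if $m\le\mu^*-2w$, then $\Prob(\tau<\infty)\le1/4$.

\noindent\textup{(ii)} On any arm $k$, if $m\ge\mu_k+w$, $\beta\ge B(w)+w$ and $h_k(\beta)\le w$, then $\E\exp\big(w\tau/(16\beta)\big)\le4$.
\end{lemma}

\begin{proof}
Write $B=B(w)$.

(i) The increments of $S$ are at most $B$. Their mean is at least
\[
\E\min(Z_*+2w,B)=2w-\E\big(Z_*-(B-2w)\big)_+\ge2w-\frac{u^p}{(B-2w)^\epsilon}=w.
\]
Let $\sigma_0=0$ and $\sigma_j=\inf\{n>\sigma_{j-1}:S_n-S_{\sigma_{j-1}}\ge B\}$. Wald's identity gives
\[
w\,\E\min(\sigma_1,n)\le\E S_{\min(\sigma_1,n)}\le2B,
\]
so $\E\sigma_1\le2B/w$. The differences $\sigma_j-\sigma_{j-1}$ are i.i.d. If $\tau<\infty$, choose $j$ with $\sigma_{j-1}\le\tau<\sigma_j$. The running maximum at time $\tau$ is at least $(j-1)B$, so $\sigma_j>\tau>8jB/w$. The averages $\sigma_j/j$ form a nonnegative reverse martingale. By Doob's maximal inequality,
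\[
\Prob(\tau<\infty)\le\Prob\Big(\sup_{j\ge1}\frac{\sigma_j}j>\frac{8B}w\Big)\le\frac{w\,\E\sigma_1}{8B}\le\frac14.
\]

(ii) An increment of $S$ with noise $Z_k$ is at most $\min(Z_k,\beta)-w$. For all real $z$,
\[
e^{\min(z,1)}\le1+z+\min(|z|,z^2),
\]
as one checks separately for $z\le-1$, $|z|\le1$ and $z\ge1$. Hence $\E e^{S_1/\beta}\le e^{-w/\beta}(1+h_k(\beta)/\beta)\le1$, and $e^{S_n/\beta}$ is a supermartingale. The maximum $M=\sup_nS_n$ therefore satisfies $\Prob(M\ge x)\le e^{-x/\beta}$, so $\E e^{M/(2\beta)}\le2$. Finally, $w\tau\le w+8(B+M)\le8(\beta+M)$, and $2\sqrt e<4$.
\end{proof}

\section{Analysis of Staircase MOSS}\label{sec:analysis}

We first study the index of one arm under a fixed tolerance. We then show that the tolerance settles at the right order.

\subsection{Properties of the Staircase Index}

Let $\xi_k=(\hat m_k-\mu_k)_+$. The index of arm $k$ never exceeds $\mu_k+\xi_k+L$.

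\begin{lemma}[Initial index]\label{lem:init}
We have $\E(\mu^*-\hat m_*-L)_+\le\delta_0$, and $\E\xi_k^2\le(\E|Z_k|)^2$ for every $k$.
\end{lemma}

\begin{proof}
Let $D=(\mu^*-\hat m_*)_+$. At least $s+1$ of the $2s+1$ initial noise values of arm $*$ have negative part at least $D$. Thus $D^{s+1}\le\sum_{|J|=s+1}\prod_{j\in J}(Z_{*,j})_-$. Since $\E(Z_*)_-=\E(Z_*)_+\le u$ and $\binom{2s+1}{s+1}\le4^s$,
\[
\E(D-L)_+\le\frac{\E D^{s+1}}{L^s}\le u\Big(\frac{4u}L\Big)^s=uN^{-s/(2p)}\le\delta_0.
\]
Here $N\ge1$, because the initialization has been completed. In the same way, $\binom{s+1}2\xi_k^2\le\sum_{i<j\le2s+1}(Z_{k,i})_+(Z_{k,j})_+$. Take expectations, and use $\binom{2s+1}2\le4\binom{s+1}2$ and $2\E(Z_k)_+=\E|Z_k|$.
\end{proof}

In the next two lemmas, fix an arm, a tolerance $\delta$ and a starting index $g(0)$. Open all tests and feed them an infinite i.i.d.\ sequence of rewards of the arm. Let $g(n)$ be the index after $n$ rewards. Given the history at the start of a phase, the unused rewards of each arm form such a sequence. So the index of the arm during that phase is an initial segment of this process.

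\begin{lemma}[Underestimation]\label{lem:under}
For arm $*$,
\[
\E\Big(\mu^*-\inf_ng(n)\Big)_+\le\big(\mu^*-g(0)\big)_++\tfrac98\delta.
\]
\end{lemma}

\begin{proof}
Call a test \emph{wrong} if its target is below $\mu^*$. The trials of a wrong test of level $i$ have $m<\mu^*-2w_i$. By Lemma~\ref{lem:trial}(i), given the past at its opening, such a test succeeds with probability at most $4^{-i-1}$.

A test is opened either at time $0$ or at a moment when a successful test sets the index to its target. Tracing backward, we can therefore join $g(0)$ to $g(n)$ by a chain of successful tests. The first is opened at time $0$. Each later one is opened at the moment its predecessor succeeds, at an index equal to the predecessor's target. The wrong tests form a final segment of the chain, possibly empty. If their levels are $i_1,\dots,i_l$, then
\begin{equation}\label{eq:chain}
\big(\mu^*-g(n)\big)_+\le\big(\mu^*-g(0)\big)_++w_{i_1}+\dots+w_{i_l}.
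\end{equation}
The first of these is opened at time $0$ or at an index at least $\mu^*$. In either case, by (P), it is the earliest wrong test of level $i_1$.

For a fixed sequence $(i_1,\dots,i_l)$, consider the following event. The earliest wrong test of level $i_1$ succeeds, a test of level $i_2$ is opened at that moment and succeeds, and so on up to level $i_l$. All these tests are wrong. They are opened at stopping times and use disjoint blocks of rewards. So the event has probability at most $\prod_j4^{-i_j-1}$. We have $\sum_i4^{-i-1}=1/3$ and $\sum_iw_i4^{-i-1}=\delta/2$. Hence the expected supremum over $n$ of $w_{i_1}+\dots+w_{i_l}$ in~\eqref{eq:chain} is at most
\[
\sum_{l\ge1}\ \sum_{i_1,\dots,i_l}\Big(\sum_{j=1}^lw_{i_j}\Big)\prod_{j=1}^l4^{-i_j-1}
=\frac\delta2\sum_{l\ge1}l\,3^{1-l}=\frac98\delta.\qedhere
\]
\end{proof}

\begin{lemma}[Overestimation]\label{lem:over}
Consider any arm $k$. Suppose that $N\ge1$, $\delta\ge\delta_0$, $h_k(b)\le\delta$ and $g(0)\le\mu_k+\xi+L$, where $b>0$ and $\xi\ge0$. Then
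\[
\E\sup_{n\ge1}n\big(g(n-1)-\mu_k-4\delta\big)_+\le2304\big(b+\xi^2/\delta+25pN\delta_0\big).
\]
\end{lemma}

\begin{proof}
Let $\ell_i$ be the number of $n\ge1$ with $g(n-1)-\mu_k\in[4w_i,8w_i)$. It vanishes unless $i\in I=\{i:4w_i\le\xi+L\}$, so we may assume that $I$ is not empty. Put $\beta_i=2^{-i}b+B(w_i)+w_i$. By~\eqref{eq:h}, $h_k(\beta_i)\le w_i$.

By (P), every reward counted in $\ell_i$ goes to a level-$i$ test opened at an index in $\mu_k+[4w_i,9w_i)$, and there are at most five such tests. Together they run at most $5(i+1)$ trials, each with $m\ge\mu_k+w_i$. Closing a test can only shorten a trial. Applying Lemma~\ref{lem:trial}(ii) conditionally at the start of each trial gives
\[
\E\exp\Big(\frac{w_i\ell_i}{16\beta_i}\Big)\le4^{5(i+1)}\le e^{7(i+1)}.
\]
Thus $\Xi_i=w_i\ell_i/(16(i+1)\beta_i)$ satisfies $\Prob(\Xi_i>7+x)\le e^{-(i+1)x}$, and
\[
\E\sup_i\Xi_i\le8+\sum_{i\ge0}\int_1^\infty e^{-(i+1)x}\,dx\le9.
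\]
If $g(n-1)-\mu_k\in[4w_i,8w_i)$, then $n\le\sum_{j\ge i}\ell_j$, because the index is nonincreasing. In that case
\[
n\big(g(n-1)-\mu_k\big)\le8\sum_{j\ge i}2^{i-j}w_j\ell_j\le256\,\Big(\sup_j\Xi_j\Big)\max_{j\in I}(j+1)\beta_j.
\]
So the expectation in the lemma is at most $2304\max_{i\in I}(i+1)\beta_i$.

It remains to bound $(i+1)\beta_i$. Since $\delta\ge\delta_0$,
\[
(i+1)\beta_i\le(i+1)\big(2^{-i}b+2^{-i/\epsilon}N\delta_0+3w_i\big)\le b+pN\delta_0+3(i+1)w_i,
\]
where we used $i2^{-i/\epsilon}\le\epsilon$. For $i\in I$, either $w_i\le\xi/2$ or $w_i\le L/2$. In the first case, $i+1\le w_i/\delta$ gives $3(i+1)w_i\le\xi^2/\delta$. In the second case, $2^{i+1}\le L/\delta_0\le4N$. Then $i+1\le2+\log_2N\le4pN^{1/(2p)}$, so $3(i+1)w_i\le24puN^{1/p}=24pN\delta_0$.
\end{proof}

\subsection{Noise-adaptive Regret Bound}

We now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, under Assumptions~\ref{ass1} and~\ref{ass2}, Staircase MOSS satisfies
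\begin{equation}\label{eq:main}
R_T\le C\Big[V_T+(1+\epsilon)\,uK^{\frac{\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}\Big]+(4\epsilon+3)\sum_{k=1}^K\Delta_k.
\end{equation}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:lower} shows that both terms in the bracket are necessary. The last term is the cost of the initialization. It is absorbed by the bracket when $T\ge K$ and the gaps are $O(u)$, as in~\cite{wei2020}. The proof gives $C=4\cdot10^6$, which we have not tried to optimize. The gain over~\eqref{eq:ws} lies in the hypotheses and in the dependence on the instance, and not in the numerical constant.
\end{remark}

\begin{proof}
The initialization costs at most $(2s+1)\sum_k\Delta_k\le(4\epsilon+3)\sum_k\Delta_k$. We may assume that it ends before the horizon, so $T\ge3K$. Extra rounds can only increase the regret. It therefore suffices to bound the regret of $T$ full rounds after the initialization. Fix an admissible $\theta$ and numbers $b_k$ as in~\eqref{eq:adm}. There are four steps.

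\medskip\noindent\textbf{Step 1:} We bound the noise and define a reference tolerance. Let
\[
W=\max_{0\le t\le T}\Big|\sum_{j=1}^t(\mu_{\varphi_j}-X_j)\Big|.
\]
For $b=T\theta$ we have $h_k(b)\le\theta$ for all $k$. Split each increment according to whether its absolute value exceeds $b$, and center both parts conditionally. The small parts have conditional variance at most $b\theta$. The large parts have expected absolute value at most $2\theta$. Doob's $L^2$ inequality gives
\begin{equation}\label{eq:W}
\E W\le2\sqrt{Tb\theta}+2T\theta=4T\theta.
\end{equation}
Next let $\zeta=(\sum_k\xi_k^2/T)^{1/2}$. Since $\E|Z_k|\le\sqrt{b_k\theta}+\theta$, Lemma~\ref{lem:init} gives $\E\zeta^2\le\sum_k(2b_k\theta+2\theta^2)/T\le3\theta^2$. Define
\begin{equation}\label{eq:ref}
\bar\delta=2304(\theta+\zeta+25p\delta_0),\qquad\text{so that}\qquad \E\bar\delta\le2304(3\theta+25p\delta_0).
\end{equation}
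The variable $\bar\delta$ depends only on the initialization and is used only in the analysis.

\medskip\noindent\textbf{Step 2:} We treat the phases with tolerance $\delta\ge\bar\delta$. In such a phase, let $g_k(n-1)$ be the index of arm $k$ just before its $n$-th pull in the phase. Put
\[
H_\delta=\sum_k\max_n\,n\big(g_k(n-1)-\mu_k-4\delta\big)_+,
\]
where $n$ ranges over the pulls that occur and an empty maximum is $0$. Apply Lemma~\ref{lem:over} with $b=b_k$ and $\xi=\xi_k$. Given the history at the start of the phase, the expectation of $H_\delta$ is at most
\[
2304\,T(\theta+\zeta^2/\delta+25p\delta_0)\le T\bar\delta\le T\delta,
\]
because $\zeta\le\delta$. The tolerances of all phases add up to at most $2\delta_T$. Hence the sum $H$ of the $H_\delta$ over the phases with $\delta\ge\bar\delta$ satisfies
\begin{equation}\label{eq:H}
\E H\le2T\,\E\delta_T.
\end{equation}
Suppose that, up to round $t\le T$, arm $k$ has been pulled $n\ge1$ times in such a phase. Then $G_t\le g_k(n-1)$, since $G$ is nonincreasing. Grouping the rounds by phase and arm gives
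\begin{equation}\label{eq:late}
\sum_{j\le t:\ \delta_j\ge\bar\delta}(G_t-\mu_{\varphi_j})\le4T\delta_T+H.
\end{equation}

\medskip\noindent\textbf{Step 3:} We bound $Q^*=\max_{0\le t\le T}Q_t$. It is integrable, since $0\le Q^*\le T(\max_k\xi_k+L)+W$. The definition of the tolerance gives
\begin{equation}\label{eq:tol}
\delta_T\le\delta_0+\frac{Q^*}{12T}.
\end{equation}
Let $r$ be the last round up to $T$ with $\delta_r<\bar\delta$. It exists because $\delta_1=\delta_0$. For $t<r$ we have $Q_t\le24T\bar\delta$. For $t\ge r$, the monotonicity of $G$ gives
\[
Q_t\le Q_{r-1}+(G_r-\mu_{\varphi_r})+\sum_{j=r+1}^t(G_t-\mu_{\varphi_j})+\sum_{j=r}^t(\mu_{\varphi_j}-X_j).
\]
The second term is at most $\max_k\xi_k+L\le\sqrt T\zeta+4N\delta_0\le T\bar\delta$. The third is bounded by~\eqref{eq:late} and the fourth by $2W$. Thus, on every sample path,
\[
Q^*\le25T\bar\delta+4T\delta_T+H+2W.
\]
Take expectations and use~\eqref{eq:W}, \eqref{eq:H}, \eqref{eq:tol} and $6\delta_0+8\theta\le\bar\delta$. We obtain
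\[
\E Q^*\le25T\,\E\bar\delta+6T\,\E\delta_T+8T\theta\le26T\,\E\bar\delta+\tfrac12\E Q^*.
\]
Therefore $\E Q^*\le52T\,\E\bar\delta$.

\medskip\noindent\textbf{Step 4:} We return to the regret through the identity
\[
\sum_{t=1}^T(\mu^*-X_t)=T(\mu^*-G_T)+Q_T.
\]
The index of arm $*$ at the start of round $T$ is at most $G_T$. Apply Lemma~\ref{lem:init}, and then Lemma~\ref{lem:under} conditionally at the start of each phase. With~\eqref{eq:tol}, this gives
\[
\E(\mu^*-G_T)_+\le\delta_0+\tfrac98\cdot2\,\E\delta_T\le4\delta_0+\frac{\E Q^*}{4T}.
\]
The regret of the $T$ rounds is thus at most $4T\delta_0+\frac54\E Q^*\le66T\,\E\bar\delta$. Let $\theta\downarrow\theta_T$ in~\eqref{eq:ref} and use $T\theta_T\le8V_T$. The bound becomes $66\cdot2304\,(24V_T+25pT\delta_0)$, which proves~\eqref{eq:main}.
\end{proof}

The horizon can be dropped from Assumption~\ref{ass2}.

\begin{corollary}\label{cor:anytime}
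There is a translation-invariant policy that does not know $T$ and satisfies~\eqref{eq:main} for all $T$, with a larger absolute constant and with the factor $(1+\epsilon)$ replaced by $(1+\epsilon)^2$.
\end{corollary}

\begin{proof}
Initialize once. For $j=1,2,\dots$, run $T_j=2^jK$ rounds of Staircase MOSS with horizon parameter $T_j$, restarting each time from the same medians. Steps 1--4 apply to each run. Every run that begins by time $T$ has $T_j\le T$, since at least $3K+(T_j-2K)$ pulls precede it. Let $c=\sqrt{T/T_j}$. If $\theta$ is admissible for $T$, then by~\eqref{eq:h} the numbers $b_k/c$ show that $c\theta$ is admissible for $T_j$. Lemma~\ref{lem:noise} gives $V_{T_j}\le24\sqrt{T_j/T}\,V_T$, and these terms sum to $O(V_T)$. Finally, $\sum_{j:T_j\le T}T_j^{1/p}\le2pT^{1/p}$.
\end{proof}

\subsection{Distribution-dependent Regret}

Robust MOSS has regret $O(\ln T)$ on each fixed instance of its class~\cite{wei2020}. A bound like~\eqref{eq:main} with an absolute constant rules this out for small $\epsilon$, whatever the policy.

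\begin{proposition}\label{prop:log}
Let $K=2$, $u=1$ and $A\ge1$. For every sufficiently small $\epsilon>0$ there is an instance, with $\E|X|^p\le1$ at both arms, that has the following property. If a sequence of policies satisfies
\[
R_T\le A\big[V_T+pK^{\epsilon/p}T^{1/p}+\Delta_1+\Delta_2\big]
\]
for all $T$ and all instances obeying Assumption~\ref{ass1}, then $\limsup_TR_T/\sqrt T>0$ on this instance.
\end{proposition}

\begin{proof}
Choose an integer $j$ with $A(\sqrt j+4)\le(j-1)/4$, and let $\epsilon\le1/(32j)$. Arm $2$ always pays $-1$. With $c=(2^\epsilon-1)/2$, arm $1$ pays $-2^l$ with probability $c2^{-l(1+2\epsilon)}$ for each $l\ge1$, and pays $0$ otherwise. Its reward satisfies $\E|X|\le\E|X|^p=1/2$. So $\Delta_2\ge1/2$, and arm $1$ pays $0$ with probability at least $3/4$.

Let $T\ge2j$ be a power of two. Modify arm $1$ by moving probability $j/T$ from $0$ to $-T$. Arm $2$ becomes optimal, Assumption~\ref{ass1} holds, and $j-1\le\Delta_1\le j$. The modification subtracts $T$ times a Bernoulli variable of mean $j/T$, so the triangle inequality gives $V_T\le T+T\sqrt j$. The regret in the modified instance is thus at most $AT(\sqrt j+4)$. Hence arm $1$ is pulled at most $T/4$ times in expectation. Each pull yields $-T$ with probability at most $2j/T$. By Markov's inequality, with probability at least $1/4$, arm $1$ is pulled at most $T/2$ times and at most $8j$ rewards equal $-T$.

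On this event, the likelihood ratio of the original instance to the modified one is at least $(cT^{-2\epsilon}/(2j))^{8j}$. The regret in the original instance is therefore at least $\frac1{16}(c/(2j))^{8j}\,T^{1-16j\epsilon}$, and $16j\epsilon\le1/2$.
\end{proof}

\section{Illustration}\label{sec:examples}

We compare~\eqref{eq:main} with~\eqref{eq:ws} analytically, leaving aside the cost of the initialization. Suppose that $\E|Z_k|^{r_k}\le v_k^{r_k}$ for unknown $r_k\in(1,2]$ and $v_k>0$. Then $h_k(b)\le v_k^{r_k}b^{1-r_k}$. Taking $b_k=\theta(v_k/\theta)^{r_k/(r_k-1)}$ in~\eqref{eq:adm} shows that
\begin{equation}\label{eq:moments}
V_T\le3T\theta,\qquad\text{where $\theta$ solves}\qquad\sum_k(v_k/\theta)^{\frac{r_k}{r_k-1}}=T.
\end{equation}

\medskip\noindent\emph{Central moments.}
Let $\epsilon\le1$ and $\E|Z_k|^p\le u^p$ for all $k$. Then~\eqref{eq:moments} gives $V_T\le3uK^{\epsilon/p}T^{1/p}$. Staircase MOSS attains the minimax order wherever the means lie. In particular, it recovers the order of~\eqref{eq:ws} under the hypothesis of~\cite{wei2020}. The bound~\eqref{eq:ws} itself grows linearly with a common shift of the rewards.

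\medskip\noindent\emph{One unusually heavy arm.}
Let $\epsilon=u=1$. Suppose that all arms have variance at most $1$, except for one suboptimal arm that satisfies only $\E|Z_k|^r\le1$ for an unknown $r\in(1,2)$. Then~\eqref{eq:main} is of order $T^{1/r}+\sqrt{KT}$. Robust MOSS must be told $r$, and its bound is of order at least $K^{1-1/r}T^{1/r}$.

\medskip\noindent\emph{Higher moments.}
For $\epsilon=3$, the bound~\eqref{eq:main} is at most of order $(T\sum_k\Var Z_k)^{1/2}+uK^{3/4}T^{1/4}$. The prior bound $u$ appears only in the term of lower order in $T$. The bound~\eqref{eq:ws} cannot use moments above the second.

\medskip\noindent\emph{Only a first moment.}
For every fixed integrable instance, the law of large numbers in $L^1$ gives $V_T=o(T)$. So~\eqref{eq:main} is sublinear even when no arm has a finite absolute moment of order above one. In that case~\eqref{eq:ws} does not apply.

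\section{Conclusions and Future Direction}\label{sec:conclusions}

A moment bound on the upper tail of the best arm is enough to adapt to all the other noise in a stochastic bandit at the cost of a constant factor. Staircase MOSS does so in a translation-invariant way, and both leading terms of its bound are necessary. Its constant is large, and reducing it to a practical size is open. It also remains to decide whether logarithmic distribution-dependent regret can be added for arms with finite moments of order $1+\epsilon$, if the constant is allowed to depend on $\epsilon$.

\end{document}
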